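\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\algtext*{EndFor}

\begin{document}

\title{Asymptotic Optimality of Well-Behaved State-Cost Space Planners by a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Hauser and Zhou that their AO-$x$ meta-algorithm is asymptotically optimal when its feasible planner is well-behaved, meaning that each call terminates and removes, on average, at least a fixed fraction of the remaining suboptimality. One telescoping sum shows that the suboptimalities of all the solutions in a run have a finite total. This yields convergence in iterations and in running time, without the exponential convergence hypothesis of the original theorem. Given a bound on the expected time per call, it also bounds the expected time to reach suboptimality $\epsilon$. For a well-behaved, idealized EST in an expansive space, with finite expected initial cost and goal volume at least proportional to $\epsilon$, a weighted form of the sum improves that time from $O(\epsilon^{-2}\ln\ln\epsilon^{-1})$ to $O(\epsilon^{-1})$.
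\end{abstract}

\section{Introduction}

Optimal planning under differential constraints is difficult when no steering function is available. The AO-$x$ meta-algorithm of Hauser and Zhou~\cite{HZ} needs only a {\em feasible} planner $x$. It records accumulated cost as an extra state coordinate, and calls $x$ repeatedly with the cost of the last solution as an upper bound. Their main theorem states that if $x$ is well-behaved, probabilistically complete, and exponentially convergent, then the best cost tends to the optimum as running time grows. Its proof also bounds the expected time needed to come within $\epsilon$ of the optimum.

This paper derives both conclusions from one observation. In expectation, each call of a well-behaved planner improves the cost by at least a fraction $w$ of the current suboptimality. All improvements together cannot exceed the initial suboptimality $X_0$. Hence {\em the sum of all suboptimalities in the run} has expectation at most $X_0/w$. The terms of a convergent series tend to zero, which is asymptotic optimality. Each call made before suboptimality $\epsilon$ is reached adds more than $\epsilon$ to the sum, which bounds the running time.

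The complete argument is the proof of Theorem~\ref{thm:main}. It rests on no lemma or cited result, and it does not use exponential convergence. The rest of the paper sharpens the running time bound, applies it to the EST planner~\cite{HKLR}, and gives two examples that mark the limits of the theorem.

\section{Background and Related Work}

The original proof~\cite[Theorems 3 and 4]{HZ} has two stages. The first shows that expected suboptimality decays geometrically in the iteration count, applies Markov's inequality, and passes from convergence in probability to almost sure convergence. The second introduces the number $N$ of calls needed to reach suboptimality $\epsilon$, and expresses $P(N=i)$ through the conditional distribution of the planner's output. It then bounds these probabilities using the first stage, sums them to estimate $E[N]$, converts calls into time using exponential convergence, and applies Markov's inequality again. We replace both stages by a single estimate, and never need the distribution of $N$.

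We know of no other proof for a general subroutine in the planning literature. The survey of Bekris and Shome~\cite{BS} summarizes the original argument, and recent planners invoke the theorem as given~\cite{AOARC,GLK}. Kleinbort et al.~\cite{Kleinbort} point out that well-behavedness is a strong assumption which~\cite{HZ} does not verify for RRT or EST. They analyze single-tree AO-RRT directly, for Lipschitz dynamics and costs, by covering a trajectory of positive clearance with balls. Their theorem concerns that particular planner, whereas the theorem proved here concerns any well-behaved one.

Our tools are classical. Telescoping an expected decrease is the central step in the additive drift theorem of He and Yao~\cite{HY}, as presented by Lengler~\cite{Lengler}, and its use to obtain summability is familiar from Robbins and Siegmund~\cite{RS}. The weighting in Theorem~\ref{thm:rate} is the device behind the bound of Karp, Upfal, and Wigderson~\cite{KUW} and the variable drift theorem of Mitavskiy, Rowe, and Cannings and of Johannsen (see~\cite[Section 3.2]{Lengler}). Lehre and Sutton~\cite{LS} study running time when iterations have unequal costs. The contribution here is the short route that these ideas give to the AO-$x$ theorem, together with the improved rate.

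\section{Theoretical Formulation}

This section recalls the setting of~\cite{HZ}, proves the main theorem, and then refines its running time bound.

\subsection{Terminology}

\begin{defn}
An {\em optimal planning problem} $P$ specifies a start state, a goal set, constraints on states and controls, and dynamics $y'=D(y,u)$. A trajectory $y$ on $[0,S]$, taken together with its control $u$, is {\em feasible} if it meets all of these requirements. Its cost is
\[
C(y)=\int_0^S L(y(s),u(s))\,ds+\Phi(y(S)).
\]
\end{defn}

We assume that a feasible trajectory exists, that costs are finite, and that their infimum $C^*$ over feasible trajectories is finite. The infimum need not be attained.

\begin{defn}
For $\bar c\le\infty$, the problem $P_{\bar c}$ asks for any feasible trajectory with $C(y)\le\bar c$.
\end{defn}

This is a feasible planning problem in {\em state-cost space}: append a coordinate $c$ with $c(0)=0$ and $c'=L(y,u)$, and add the requirement $c+\Phi(y)\le\bar c$ to the goal.

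Let $A$ be a randomized planner for these problems. Each call uses fresh randomness, so the joint law of its output and duration depends only on $\bar c$. The output and duration may depend on each other.

\begin{defn}
\label{def:wb}
The planner $A$ is {\em well-behaved} if:
\begin{enumerate}
\item For every $\bar c\in(C^*,\infty]$, the call $A(P_{\bar c})$ returns a solution in finite time with probability 1.
\item There is a constant $w\in(0,1]$ such that, for every finite $\bar c>C^*$, the returned solution $y$ satisfies
\begin{equation}
\label{eq:shrink}
E[C(y)-C^*]\le(1-w)(\bar c-C^*).
\end{equation}
\end{enumerate}
\end{defn}

These are the conditions of~\cite{HZ}.\footnote{The displayed condition in~\cite{HZ} omits $-C^*$ on the left, but its proofs use the form~\eqref{eq:shrink}. Well-behavedness is a standing assumption there: it is not repeated in the statement of Theorem 4, but is used in the proof. Section~\ref{sec:examples} shows that it cannot be dropped.} Every probabilistically complete planner satisfies the first.

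\subsection{Asymptotic optimality with a well-behaved planner}

The meta-algorithm is listed as Algorithm~\ref{alg:ao}.

\begin{algorithm}
\caption{AO-$A$ (Hauser and Zhou)}
\label{alg:ao}
\begin{algorithmic}[1]
\State $y_0\gets A(P_\infty)$
\For{$i=0,1,2,\ldots$}
  \State $y_{i+1}\gets A(P_{C(y_i)})$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $X_i=C(y_i)-C^*$, so that $X_0\ge X_1\ge\cdots\ge0$, and let $\tau_i$ be the duration of the call that produces $y_i$. If some $X_i=0$, the optimum has been found, and we set $X_j=\tau_j=0$ for $j>i$. Let $c(t)$ be the best cost found by time $t$. For $\epsilon>0$, the time taken to reach suboptimality at most $\epsilon$ is
\begin{equation}
\label{eq:T}
T(\epsilon)=\tau_0+\sum_{i\ge0}\tau_{i+1}\mathbf 1\{X_i>\epsilon\}.
\end{equation}
Finally, let $t_\epsilon\le\infty$ be the supremum of the expected duration of $A(P_{\bar c})$ over finite $\bar c\ge C^*+\epsilon$.

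\begin{theorem}
\label{thm:main}
If $A$ is well-behaved, then with probability 1, $C(y_i)\to C^*$ as $i\to\infty$ and $c(t)\to C^*$ as $t\to\infty$. Moreover, whenever $t_\epsilon$ is finite,
\begin{equation}
\label{eq:time}
E[T(\epsilon)]\le E[\tau_0]+\frac{t_\epsilon\,E[X_0]}{w\epsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Condition on the first call, so that $X_0$ and $\tau_0$ are finite constants. Inequality~\eqref{eq:shrink} gives $wE[X_i]\le E[X_i-X_{i+1}]$. Summing these nonnegative terms,
\begin{equation}
\label{eq:key}
w\,E\Big[\sum_{i\ge0}X_i\Big]\le E\Big[\sum_{i\ge0}(X_i-X_{i+1})\Big]\le X_0 .
\end{equation}
So with probability 1 the series $\sum_i X_i$ converges, and $X_i\to0$. By condition 1, each $X_i$ is reached at a finite time, after which $0\le c(t)-C^*\le X_i$. Hence $c(t)\to C^*$.

Given $X_i$, the $i$th term of the sum in~\eqref{eq:T} has expectation at most $t_\epsilon\mathbf 1\{X_i>\epsilon\}\le t_\epsilon X_i/\epsilon$. By~\eqref{eq:key}, that sum has expectation at most $t_\epsilon X_0/(w\epsilon)$. Averaging over the first call gives~\eqref{eq:time}.
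\end{proof}

This proves Theorems 3 and 4 of~\cite{HZ}. Inequality~\eqref{eq:time} is the running time formula from the latter's proof, with the first call included and the constant corrected (see Section~\ref{sec:examples}).

The convergence statement requires neither $t_\epsilon$ nor $E[X_0]$ to be finite. In~\cite{HZ}, exponential convergence serves to make $t_\epsilon$ finite: if every call with $\bar c\ge C^*+\epsilon$ lasts longer than $t$ with probability at most $ae^{-bt}$, then $t_\epsilon\le a/b$.

\subsection{A sharper convergence rate}

Bound~\eqref{eq:time} charges every call as much as the slowest one. Hauser and Zhou remark that this is wasteful, since early calls tend to be fast. Weighting the telescoping sum lets each call be charged at its own level.

\begin{theorem}
\label{thm:rate}
If $A$ is well-behaved and $t_\epsilon$ is finite, then
\[
E[T(\epsilon)]\le E[\tau_0]+\frac1w\left(t_\epsilon+E\int_\epsilon^{\max(X_0,\epsilon)}\frac{t_x}{x}\,dx\right).
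\]
\end{theorem}

\begin{proof}
Put $f(x)=t_x/x$ for $x\ge\epsilon$ and $f(x)=t_\epsilon/\epsilon$ for $0\le x<\epsilon$. Since $t_x$ is nonincreasing by definition, so is $f$. Given $X_i$, the $i$th term of the sum in~\eqref{eq:T} has expectation at most $X_if(X_i)$. By~\eqref{eq:shrink} and the monotonicity of $f$,
\begin{align*}
wE[X_if(X_i)]&\le E[(X_i-X_{i+1})f(X_i)]\\
&\le E\int_{X_{i+1}}^{X_i}f(x)\,dx .
\end{align*}
These integrals add up to at most $\int_0^{\max(X_0,\epsilon)}f(x)\,dx$, to which the interval $[0,\epsilon]$ contributes $t_\epsilon$.
\end{proof}

To apply this to EST we need the running time of one call. We take it from the same published result as~\cite{HZ}. That result concerns the {\em idealized} EST, which draws each new milestone uniformly from the set locally reachable from the current tree.

\medskip
\noindent\textbf{Theorem} (Hsu, Kindel, Latombe, and Rock~\cite{HKLR}). {\em Suppose that the reachable space is $(\alpha,\beta)$-expansive in the sense of~\cite{HKLR}, that its volume is normalized to 1, and that the goal occupies volume $g>0$ in it. Let $k=\beta^{-1}\ln(2/g)$ and $0<p\le1$. With probability at least $1-p$, idealized EST reaches the goal within $r$ milestones, provided that}
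\begin{equation}
\label{eq:est}
r\ge\frac k\alpha\ln\frac{2k}{p}+\frac2g\ln\frac2p .
\end{equation}

Let $g(x)$ denote the normalized volume of the reachable goal set of $P_{C^*+x}$ in state-cost space.

\begin{corollary}
\label{cor:est}
Let $A$ be idealized EST, taking unit time per milestone, in an $(\alpha,\beta)$-expansive reachable state-cost space of volume 1. Suppose that $A$ satisfies~\eqref{eq:shrink}, that $E[X_0]<\infty$, and that $g(x)\ge\kappa x^d$ for $0<x\le1$, where $\kappa,d>0$ are constants. Then $E[T(\epsilon)]=O(\epsilon^{-d})$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
With $p=e^{-s}$, the right side of~\eqref{eq:est} equals $a+bs$, where
\[
a=\frac k\alpha\ln(2k)+\frac{2\ln2}{g},\qquad b=\frac k\alpha+\frac2g .
\]
The duration $\tau$ of a call therefore satisfies $P(\tau>a+1+bs)\le e^{-s}$ for all $s\ge0$, so $E[\tau]\le a+b+1$. Because $k$ is logarithmic in $1/g$, this is at most $K/g$ for all $g\in(0,1]$, where $K$ depends only on $\alpha$ and $\beta$.

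The goal set grows with the cost bound. It follows that $A$ is well-behaved, that $E[\tau_0]\le K/\kappa$, and that $t_x\le(K/\kappa)\max(1,x^{-d})$. For $\epsilon\le1$, splitting the integral in Theorem~\ref{thm:rate} at $x=1$ gives
\[
E[T(\epsilon)]\le\frac K\kappa+\frac{K}{\kappa w}\left(\epsilon^{-d}+\frac{\epsilon^{-d}}{d}+E[X_0]\right).\qedhere
\]
\end{proof}

\subsection{Complexity Discussion}

The rate $O(\epsilon^{-2}\ln\ln\epsilon^{-1})$ in~\cite{HZ} implicitly takes the goal volume to be proportional to $\epsilon$ and $E[X_0]$ to be finite. This is the case $d=1$ of Corollary~\ref{cor:est}. In that case the estimate $t_\epsilon=O(1/\epsilon)$ and Theorem~\ref{thm:main} already give $O(\epsilon^{-2})$, and Theorem~\ref{thm:rate} gives $O(\epsilon^{-1})$. For every $d>0$, the bound for the whole run has the same order as the bound for one call with $\bar c=C^*+\epsilon$, although the algorithm does not know $C^*$.

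Implementations often keep their search tree between calls. Theorems~\ref{thm:main} and~\ref{thm:rate} extend to them if Definition~\ref{def:wb} and the duration bounds $t_x$ hold conditionally on the entire earlier run. In the proofs, one conditions on that history in place of $X_i$.

\section{Example Problems}
\label{sec:examples}

Both examples move a point along a line from 0 to 1 with speed at most 1, and take elapsed time as the cost. Then $C^*=1$ and every cost in $[1,\infty)$ is attained. Each call of the planner takes unit time, so it is probabilistically complete and exponentially convergent. The first call returns cost 3, so $X_0=2$.

{\bf Stalling.} Let the planner return cost $(\bar c+2)/2$ when $2<\bar c<\infty$, and cost 1 when $1\le\bar c\le2$. Then $C(y_i)=2+2^{-i}$. Every call strictly improves the solution, yet the costs tend to 2. Thus condition 2 cannot be omitted from Theorem~\ref{thm:main}, even under exponential convergence.

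{\bf All or nothing.} For finite $\bar c\ge1$, let the planner return cost 1 with probability $w$, and cost $\bar c$ otherwise. It is well-behaved, and $E[T(\epsilon)]=1+1/w$ for every $\epsilon<2$. The right side of~\eqref{eq:time} is $1+2/(w\epsilon)$, which tends to the same value as $\epsilon$ increases to 2. So the factor $1/w$ is the best possible, and the factor $(1-w)/w$ printed in~\cite{HZ} is too small. This has no effect on the order of convergence claimed there.

\section{Conclusion}

This paper reduces the analysis of AO-$x$ with a well-behaved planner to inequality~\eqref{eq:key}. It gives almost sure convergence directly, and it turns a bound on the time per call into a bound on the total time. A weighted version of the inequality improves the rate for idealized EST under the assumptions of Corollary~\ref{cor:est}.

As in the original theorem, the expected improvement~\eqref{eq:shrink} is a hypothesis. Verifying it for particular planners, with an explicit $w$, would make these bounds usable for predicting planning time.

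\end{document}
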